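# Length of properly nondominated curves and the critical trade-off bound 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the set of properly nondominated points with a given trade-off bound $K$ can be. For three objectives and $1\le K<3/2$, we prove that every arc in this set is at most $(2-K)/(3-2K)$ times as long as its chord, with distances measured in the range seminorm. This constant is optimal, and no finite constant exists at $K=3/2$. For every $K>3/2$ we construct such an arc of Hausdorff dimension greater than one, although smooth surfaces cannot occur for $K<2$. The arc is the whole nondominated set of a box-constrained problem whose objectives have any prescribed finite smoothness. Approximating it within $\varepsilon$ takes at least a constant times $\varepsilon^{-s}$ weighted norm problems, with $s>1$. In contrast, $O(1/\varepsilon)$ such problems suffice for every compact image set with three objectives when $K<11/9$.

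**Keywords:** multiobjective optimization, proper efficiency, trade-off bound, weighted norm scalarization, rectifiability, Hausdorff dimension

## 1 Introduction

The nondominated set of a continuous problem with $m$ objectives typically has dimension $m-1$, which makes it expensive to represent. A decision maker can reduce it by rejecting every outcome at which some objective could be improved by more than $K$ times the largest resulting loss. The remaining outcomes are properly nondominated in the sense of Geoffrion [2], with a trade-off bound $K$ fixed in advance (cf. [7, 11]). For an image set $Y$, they form the set $\mathrm{PNd}(Y,K)$.

Neussel and Stein [5] proved two results on this set. Each of its points can be approximated by the weighted norm scalarization, with an explicit norm parameter [5, Th. 4.1]. Moreover, it has at most one element if $K<1$ [5, Prop. A.1], which confirms a conjecture from [7]. They propose discrete representations of the nondominated set as an application. The cost of representing $\mathrm{PNd}(Y,K)$ depends on its size, so we ask how far beyond $K=1$ a trade-off bound keeps this set small.

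The closest general size estimate we know in the literature is due to Engel, Mitsis, Pelekis and Reiher [1]. They showed that an antichain in $[0,1]^m$ has $(m-1)$-dimensional Hausdorff measure at most $m$. This estimate does not involve $K$, and for three objectives it allows dimension two. On the other hand, a tangent plane argument excludes smooth surfaces from $\mathrm{PNd}(Y,K)\subseteq\mathbb R^3$ when $K<2$. One might therefore expect at most one-dimensional sets throughout the range $1\le K<2$.

We show that this expectation is false, and we determine exactly where it fails for arcs. For $K<3/2$ we prove the optimal bound $(2-K)/(3-2K)$ on the ratio of arc length to chord length, without any smoothness assumption. For $K>3/2$ we construct arcs of Hausdorff dimension greater than one. Three objectives are the only case with such a transition: the ratio is always one for $m=2$, and it is unbounded for $m\ge4$. For arbitrary bounded sets, which may branch or be disconnected, we prove a bound on the total length in the smaller range $K<11/9$.

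Sharp length bounds under other conditions on chords are known, for instance for curves with increasing chords [6]. Our strategy comes from the Bellman function method [8, 10], in which one finds a locally concave function and proves a splitting lemma for it. The splitting lemmas in those works deal with one convex obstacle. Here there are six, and we use a planar area estimate instead. The examples use fine zigzags, as in convex integration [3].

Sect. 2 collects definitions and introduces coordinates adapted to $K$. We prove the length bounds in Sect. 3 and construct the examples in Sect. 4. Sect. 5 treats the consequences for the weighted norm scalarization, and Sect. 6 concludes.

## 2 Notation and preliminaries

For $d\in\mathbb R^m$, we write $\max d$ and $\min d$ for the largest and smallest entries. For $m=3$, the middle entry is $\operatorname{med}d$. The *range seminorm* is
$$\operatorname{osc}d:=\max d-\min d .$$
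The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\dim_H$ denotes Hausdorff dimension.

An *arc* is the image of an injective continuous map on $[0,1]$. The *length* of a path $\gamma$ is the supremum of $\sum_j\operatorname{osc}(\gamma(t_j)-\gamma(t_{j-1}))$ over all partitions of its parameter interval.

### 2.1 Solution concepts

All objectives are minimized, and $\mathrm{Nd}(Y)$ denotes the nondominated set of $Y\subseteq\mathbb R^m$. Throughout, $K\ge1$. Part (a) below restates [5, Def. 2.4 and 2.5].

**Definition 2.1.**

(a) A point $\bar y\in Y$ belongs to $\mathrm{PNd}(Y,K)$ if
$$\max(\bar y-y)\le K\max(y-\bar y)\qquad\text{for all }y\in Y. \tag{2.1}$$

(b) A set $\Gamma\subseteq\mathbb R^m$ is *$K$-balanced* if $\Gamma-\Gamma$ is contained in the closed cone
$$A_K:=\{d\mid \max d\le K\max(-d),\ \max(-d)\le K\max d\}.$$

Every nonzero $d\in A_K$ satisfies $\min d<0<\max d$. Hence
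$$\|d\|_\infty\le\operatorname{osc}d\le2\|d\|_\infty\qquad(d\in A_K), \tag{2.2}$$
so finite length has its usual meaning on balanced sets. Balancedness is preserved by translations, multiplication by scalars and permutations of the coordinates.

**Proposition 2.2.**

(a) *The set $\mathrm{PNd}(Y,K)$ is $K$-balanced.*

(b) *If $\Gamma$ is $K$-balanced and $\Gamma\subseteq Y\subseteq\Gamma+[0,\infty)^m$, then $\mathrm{PNd}(Y,K)=\mathrm{Nd}(Y)=\Gamma$.*

(c) *If $K_0<K$, then $A_{K_0}\setminus\{0\}\subseteq\operatorname{int}A_K$.*

(d) *If $K<m-1$, then no $K$-balanced set contains a $\mathcal C^1$ hypersurface.*

*Proof.* Part (a) follows by applying (2.1) to both points of a pair. For (b), inequality (2.1) remains true when $y$ increases, and every point of $Y\setminus\Gamma$ is dominated. Part (c) holds because both maxima in the definition of $A_{K_0}$ are positive for $d\ne0$.

In (d), a tangent hyperplane would lie in $A_K$. Since $\mathbf 1\notin A_K$, it has a normal vector $\nu$ whose entries sum to one. Choose $i$ with $\nu_i\le1/m$. The hyperplane contains $e_i-\nu_i\mathbf 1$, so $1-\nu_i\le K\nu_i$. This forces $K\ge m-1$. $\square$

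### 2.2 Adapted coordinates

Let $m=3$, $K<2$ and $\theta:=K-1$. We introduce coordinates $x$ on the image space by the invertible substitution
$$d_i=(K+1)x_i-(x_1+x_2+x_3),\qquad i=1,2,3. \tag{2.3}$$
It preserves the order of the entries and satisfies $\operatorname{osc}d=(K+1)\operatorname{osc}x$. In particular, it preserves ratios of lengths.

**Lemma 2.3.** *In the coordinates (2.3), the cone $A_K$ is described by*
$$\theta\min x\le\operatorname{med}x\le\theta\max x. \tag{2.4}$$
*With $\mu:=\theta/(1-\theta)$, this is equivalent to*
$$-\mu(\operatorname{med}x-\min x)\le\operatorname{med}x\le\mu(\max x-\operatorname{med}x). \tag{2.5}$$

*Proof.* Let $x_1\ge x_2\ge x_3$. Then $d\in A_K$ means $Kd_1+d_3\ge0\ge d_1+Kd_3$. These two expressions equal $(K+1)(\theta x_1-x_2)$ and $(K+1)(\theta x_3-x_2)$, which gives (2.4). Rearranging gives (2.5). $\square$

## 3 Length bounds for three objectives

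In this section we use the coordinates (2.3). The central object is the function
$$B(x):=\operatorname{osc}x-|\operatorname{med}x|,$$
which is invariant under permutations and under $x\mapsto-x$. By (2.5),
$$(1-\mu)\operatorname{osc}x\le B(x)\le\operatorname{osc}x\qquad\text{on }A_K. \tag{3.1}$$
The factor $1-\mu=(3-2K)/(2-K)$ is positive exactly when $K<3/2$.

Lem. 3.2 restricts the regions that a connected balanced set can enclose together with one of its chords. From this, Lem. 3.3 deduces that every chord can be split without increasing the total value of $B$. The length bound follows in Th. 3.4. Finally, Lem. 3.5 and Th. 3.6 treat sets that need not be connected.

### 3.1 Splitting a chord

Let $K\le3/2$, so that $\mu\le1$. Let $\Gamma\subseteq\mathbb R^3$ be compact, connected and $K$-balanced. Put
$$\xi:=x_1-x_3,\qquad\zeta:=x_1-x_2,\qquad h:=x_1.$$
By (2.5), every difference of two points of $\Gamma$ satisfies
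$$h\le-\xi\ \text{ if }\xi\le0\le\zeta,\qquad h\le-\zeta\ \text{ if }\zeta\le0\le\xi, \tag{3.2}$$
$$\min\{2\xi-\zeta,\,2\zeta-\xi\}\le h\le2\min\{\xi,\zeta\}\quad\text{if }\xi,\zeta\ge0. \tag{3.3}$$
It also satisfies $|h|\le|\operatorname{med}x|+\operatorname{osc}x\le2(|\xi|+|\zeta|)$.

We may therefore identify $\Gamma$ with its projection to the $(\xi,\zeta)$-plane and regard $h$ as a Lipschitz function on it. Segments $[y,z]$ are taken in this plane. We will often use the following special cases of (3.2) and (3.3).

> **(M)** Between two points of $\Gamma$, the function $h$ does not increase in direction $(1,0)$ or $(0,1)$. The function $x_2=h-\zeta$ does not decrease in direction $(1,1)$ or $(-1,0)$.

**Lemma 3.1.** *Let $y,z\in\Gamma$ be distinct with $[y,z]\cap\Gamma=\{y,z\}$. Then the two sides of the open segment belong to different components of $\mathbb R^2\setminus(\Gamma\cup[y,z])$.*

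*Proof.* Otherwise there is a simple closed polygon that avoids $\Gamma$ and crosses the segment exactly once. By the Jordan curve theorem it separates $y$ from $z$. This contradicts the connectedness of $\Gamma$. $\square$

**Lemma 3.2.** *Let $r,z\in\Gamma$ satisfy $z-r=(D,0)$ with $D>0$, and $[r,z]\cap\Gamma=\{r,z\}$. Let $\Omega$ be the component of $\mathbb R^2\setminus(\Gamma\cup[r,z])$ on the upper side of the segment. If $\Omega$ is bounded, then $r+(D,D)\notin\Omega$.*

*Proof.* After scaling and translating, we have $r=(0,0)$, $z=(1,0)$ and $h(z)=0$. Then $h(r)\ge0$ by (M).

We first show that $\Omega$ has area at most one. Extend $h$ to a Lipschitz function on $\mathbb R^2$ and put $H:=\int_0^1h(t,0)\,dt$. We apply Fubini's theorem along three families of parallel lines. Each line meets $\Omega$ in open intervals with endpoints in $\Gamma\cup[r,z]$. By Lem. 3.1, none of these intervals reaches the open segment from below.

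On horizontal lines other than $\zeta=0$, all endpoints lie in $\Gamma$. Hence (M) gives
$$\int_\Omega\partial_\xi h\le0. \tag{3.4}$$

On vertical lines, intervals with both endpoints in $\Gamma$ also contribute nonpositively. For each $t\in(0,1)$ there is exactly one further interval, which runs from $(t,0)$ up to some $v\in\Gamma$. Applying (3.2) to $v-z$ gives $h(v)\le1-t$. Thus
$$\int_\Omega\partial_\zeta h\le\tfrac12-H. \tag{3.5}$$

On lines of direction $(1,1)$ we integrate the derivative of $h-\zeta$. Intervals with both endpoints in $\Gamma$ contribute nonnegatively. Each remaining interval runs from a point $(t,0)$ to some $v=(t+s,s)\in\Gamma$ with $s>0$. Applying (3.3) to $v-r$ gives $h(v)-s\ge-t$. Thus
$$\int_\Omega(\partial_\xi h+\partial_\zeta h-1)\ge-\tfrac12-H. \tag{3.6}$$
Together, (3.4)–(3.6) give $\operatorname{area}(\Omega)\le1$.

Next, consider a point $(\xi,\zeta)\in\Gamma$ with $\xi,\zeta>0$. Comparing it with $r$ and with $z$ by means of (3.2) and (3.3), we obtain
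$$\min\{2\xi-\zeta,\,2\zeta-\xi\}\le h(\xi,\zeta)\le\max\{1-\xi,\,2\xi-2\}. \tag{3.7}$$
The left side minus the right side is a concave function of $(\xi,\zeta)$. It equals one at $(1,1)$, and it vanishes at
$$(\tfrac12,\tfrac12),\quad(1,\tfrac12),\quad(2,2),\quad(1,2).$$
It is therefore positive on the open convex quadrilateral $N$ with these vertices. By (3.7), $N$ avoids $\Gamma$, and it clearly avoids $[r,z]$.

The set $N$ contains $(1,1)$ and has area $9/8$. If $(1,1)\in\Omega$, then $N\subseteq\Omega$, which contradicts the area bound. $\square$

**Lemma 3.3.** *For all distinct $y,z\in\Gamma$ there is some $v\in\Gamma\setminus\{y,z\}$ with*
$$B(v-y)+B(z-v)\le B(z-y). \tag{3.8}$$

*Proof.* Put $\ell(x):=x_1-x_2-x_3$. We have
$$B(x)\le\ell(x)\qquad\text{if }x_1=\max x\quad\text{or}\quad x_3\le x_1\le x_2\le0. \tag{3.9}$$
In the first case this follows from $|\operatorname{med}x|\ge\operatorname{med}x$. In the second case, $B(x)=\ell(x)+2x_2$.

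After possibly exchanging $y$ and $z$, the vector $x=z-y$ satisfies $\max x>\operatorname{med}x\ge0$. Indeed, we can first arrange $\operatorname{med}x\ge0$. If then $\max x=\operatorname{med}x$, both vanish by (2.4), and $-x$ has the required property.

Permute the coordinates so that $x_1=\max x$. Then $B(z-y)=\ell(z-y)$. Since $\ell$ is linear, it suffices to find $v\in\Gamma\setminus\{y,z\}$ such that (3.9) applies to both $v-y$ and $z-v$.

In the plane we may write $y=(0,0)$ and $z=(a,b)$ with $a,b>0$. Any third point of $\Gamma$ in the rectangle $R:=[0,a]\times[0,b]$ is a suitable $v$. We thus assume that $\Gamma\cap R=\{y,z\}$.

By Lem. 3.1, the corners $(0,b)$ and $(a,0)$ lie in different components of $\mathbb R^2\setminus(\Gamma\cup[y,z])$. At least one of these components is bounded. Exchanging $x_2$ and $x_3$ if necessary, we assume that the component $G$ of $(0,b)$ is bounded. The leftward and upward rays from this corner then meet $\Gamma$. Denote the first points they meet by
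$$r=(-\alpha,b)\quad\text{and}\quad(0,b+\beta),\qquad\alpha,\beta>0.$$
The map $x\mapsto-(x_1,x_3,x_2)$, followed by a translation and an exchange of $y$ and $z$, acts on the plane as $(\xi,\zeta)\mapsto(b-\zeta,a-\xi)$. It produces a configuration of the same kind with $\alpha$ and $\beta$ exchanged. So we may assume $\alpha\le\beta$.

We claim that $\Gamma$ meets the segment
$$S:=\{(t,\,b+\alpha+t)\mid0\le t\le a\}.$$
The segment $[r,z]$ meets $\Gamma$ only at its endpoints. Let $\Omega$ be the component above it, as in Lem. 3.2. The interior of $R$ lies in the component below it. By Lem. 3.1, $\Omega$ therefore avoids $[y,z]$. Since $\Omega$ contains points arbitrarily close to $(0,b)$, it is contained in $G$ and is bounded.

Suppose that $\Gamma\cap S=\emptyset$. The vertical segment from $(0,b)$ to $(0,b+\alpha)$, followed by $S$, then avoids $\Gamma$. Its endpoint $r+(a+\alpha,a+\alpha)$ thus lies in $\Omega$. This contradicts Lem. 3.2 and proves the claim.

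Choose $v\in\Gamma\cap S$. Both plane coordinates of $v-y$ are nonnegative, so the first case of (3.9) applies to $v-y$. By (M),
$$x_2(v)\ge x_2(r)\ge x_2(z).$$
The vector $z-v$ also satisfies $\zeta<0\le\xi$. Hence its entries satisfy $x_3\le x_1\le x_2\le0$, which is the second case of (3.9). $\square$

### 3.2 Connected sets

**Theorem 3.4.** *Let $Y\subseteq\mathbb R^3$ and $1\le K<3/2$, and let $\Gamma\subseteq\mathrm{PNd}(Y,K)$ be compact and connected. Then any $y,z\in\Gamma$ are joined by a path in $\Gamma$ of length at most*
$$\frac{2-K}{3-2K}\,\operatorname{osc}(z-y). \tag{3.10}$$
*In particular, (3.10) bounds the length of every arc in $\mathrm{PNd}(Y,K)$ with endpoints $y$ and $z$.*

*Proof.* Put $L:=(2-K)/(3-2K)$ and fix $\delta>0$. Let $\rho(y,z)$ be the infimum of $\sum_j\operatorname{osc}(v_j-v_{j-1})$ over finite sequences in $\Gamma$ from $y$ to $z$ whose steps all satisfy $\operatorname{osc}(v_j-v_{j-1})<\delta$.

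The function $\rho$ is finite because $\Gamma$ is connected. It satisfies the triangle inequality, and it equals $\operatorname{osc}(z-y)$ whenever this number is below $\delta$. In particular, $\rho$ is continuous.

We claim that $\rho(y,z)\le LB(z-y)$. By (3.1), this holds when $\operatorname{osc}(z-y)<\delta$. If it fails for some pair, then by compactness the ratio $\rho(y,z)/B(z-y)$ attains a maximum $M>L$ over distinct pairs, and the maximizing pairs form a compact set. Choose a maximizing pair with $B(z-y)$ minimal. For $v$ from Lem. 3.3,
$$\rho(y,z)\le\rho(y,v)+\rho(v,z)\le M\big(B(v-y)+B(z-v)\big)\le MB(z-y)=\rho(y,z).$$
Equality holds throughout, so $(y,v)$ is also a maximizing pair. But $B(z-v)>0$ by (3.1), and hence $B(v-y)<B(z-y)$. This contradiction proves the claim.

For every $\delta>0$ we thus obtain a polygonal path from $y$ to $z$ with vertices in $\Gamma$, steps shorter than $\delta$, and length at most $L\operatorname{osc}(z-y)+\delta$. Parametrize these paths with constant speed. By (2.2) and the Arzelà–Ascoli theorem, a subsequence converges as $\delta\to0$ to a path in $\Gamma$. Lower semicontinuity of length gives (3.10).

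Finally, let $\Gamma$ be an arc. A path in $\Gamma$ joining its endpoints visits every finite ordered list of points of the arc in order. So the arc is no longer than the path. $\square$

### 3.3 Arbitrary sets

In this subsection we use the coordinates (2.3) for the bound $11/9$, so that $\theta=2/9$. For a finite set $T$, the *width* of a function is its maximum minus its minimum on $T$. Let $W_i(T)$ be the sum of the widths of the two functions $\theta x_i-x_j$, $j\ne i$.

We call $T$ *generic* if all six functions $\theta x_i-x_j$, $i\ne j$, are injective on it. Two points are *$i$-adjacent* if the two functions belonging to $i$ order them oppositely. The connected components of the resulting graph are the *$i$-components* of $T$.

**Lemma 3.5.** *There is an absolute constant $C$ with the following property. Let $T$ be finite, generic and $11/9$-balanced, with mutual distances at least $\delta>0$. Let $T_1,\dots,T_k$ be its $i$-components. Then*

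(a) *$\sum_lW_i(T_l)\le W_i(T)$ and $(k-1)\delta\le C\operatorname{diam}T$;*

(b) *$\operatorname{diam}T_l\le CW_i(T_l)$ and $\min_jW_j(T_l)\le\frac{65}{66}W_i(T_l)$ for each $l$.*

*Proof.* We may take $i=1$. Put $P:=\theta x_1-x_3$, $Q:=\theta x_1-x_2$ and $\kappa:=\theta/(1-\theta^2)<1$. On the cone (2.4),
$$M:=\max\{-P,-Q\}>0\quad\Longrightarrow\quad x_1\le\kappa M. \tag{3.11}$$
Indeed, $\max\{x_2,x_3\}=\theta x_1+M>\theta x_1$. So $x_1$ is not a largest entry, by (2.4). It follows that $x_1\le\operatorname{med}x\le\theta(\theta x_1+M)$, which is (3.11).

Write $y\prec z$ if both $P$ and $Q$ are larger at $z$. Distinct nonadjacent points are comparable in this order. By transitivity, replacing one point of a comparable pair by an adjacent point cannot reverse the order.

(a) By the last observation, the components are linearly ordered by $\prec$. Their $P$-ranges are therefore disjoint intervals, and so are their $Q$-ranges. This gives the first inequality.

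If $y\prec z$, then (3.11) applied to $y-z$ shows that $x=z-y$ satisfies $x_1\ge-\kappa(P+Q)$. Hence $x_1+P+Q\ge c\|x\|$ with an absolute constant $c>0$. Choose one point from each component and sum this inequality over consecutive points. The left side telescopes, which gives the second inequality.

(b) Let $a$ and $b$ be the widths of $P$ and $Q$ on $T_l$. We claim that $x_1(z)-x_1(y)\le\kappa(a+b)$ for all distinct $y,z\in T_l$. This follows from (3.11) unless $y\prec z$.

If $y\prec z$, take a shortest path $y=v_0,\dots,v_n=z$ in the graph. Its nonconsecutive vertices are comparable. Starting from $v_0\prec v_n$ and changing one index at a time, we obtain $v_s\prec v_t$ whenever $t\ge s+2$.

Each step of the path lowers exactly one of $P$ and $Q$. If the steps starting at $v_s$ and $v_t$ both lower $Q$, where $s<t$, then $Q(v_s)<Q(v_{t+1})$. These steps thus traverse disjoint $Q$-intervals. The total decrease of $Q$ is therefore at most $b$, and likewise the total decrease of $P$ is at most $a$. Summing (3.11) over the steps proves the claim.

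Since $(P,Q,x_1)$ are linear coordinates, the diameter bound follows. For the last assertion, assume by symmetry that $a\ge b$. From
$$\theta x_3-x_1=-\theta P-(1-\theta^2)x_1,\qquad\theta x_3-x_2=Q-\theta P-\theta(1-\theta)x_1,$$
we obtain
$$W_3(T_l)\le2\theta a+b+\Big(\theta+\frac{\theta^2}{1+\theta}\Big)(a+b)\le\Big(\frac12+2\theta+\frac{\theta^2}{1+\theta}\Big)(a+b).$$
The right side equals $\frac{65}{66}W_1(T_l)$. $\square$

**Theorem 3.6.** *There is an absolute constant $C$ such that the following holds for all $Y\subseteq\mathbb R^3$ and $1\le K<11/9$. Every finite nonempty $T\subseteq\mathrm{PNd}(Y,K)$ with mutual distances at least $\delta>0$ satisfies*
$$|T|\le1+C\,\frac{\operatorname{diam}T}{\delta}.$$
*In particular, $\mathrm{PNd}(Y,K)$ has finite one-dimensional Hausdorff measure if $Y$ is bounded.*

*Proof.* By Prop. 2.2(c), an arbitrarily small perturbation makes $T$ generic and keeps it $11/9$-balanced. It suffices to treat this case.

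Assign the index $1$ to $T$. Recursively, split each set with index $i$ into its $i$-components, and assign to each component an index $j$ that minimizes $W_j$. By Lem. 3.5, the assigned values $W_j$ in generation $n$ sum to at most $(65/66)^nW_1(T)$. The diameters in generation $n+1$ sum to at most a constant times this number. Eventually, all sets are therefore singletons.

A split into $k$ components raises the number of sets by $k-1$. By Lem. 3.5(a), $(|T|-1)\delta$ is at most a constant times the sum of the diameters over all generations. Summing the geometric series proves the bound on $|T|$. Maximal separated sets then yield covers by $O(1/\delta)$ balls of radius $\delta$, which proves the last assertion. $\square$

## 4 Sharpness of the threshold

### 4.1 Self-similar arcs

Fix $K>1$ and $K_0$ with $1<K_0<\min\{K,2\}$. We use the coordinates (2.3) for $K_0$, so that $\theta=K_0-1$. Put
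$$u:=(1,0,0),\qquad v:=(1,\theta,0),\qquad c:=(1,\theta,\theta).$$
Let $R_j$ be the negative of the matrix that exchanges coordinates $1$ and $j$. The construction rests on the identities
$$u=v+\theta R_2u,\qquad v=c+\theta R_3u. \tag{4.1}$$
Together they produce two copies of $u$, each scaled by $\theta$. The summands in (4.1) generate the pointed cones
$$C_u=\{(s,t,0)\mid s\ge0,\ t\le\theta s\},\qquad C_v=\{(s,\theta s,t)\mid s\ge0,\ t\le\theta s\}.$$
Both cones satisfy (2.4), so they lie in $A_{K_0}$.

Fix $\eta\in(0,1/2)$ and an integer $n\ge2$, and put $\tau:=(1-2\eta)/n$. We build polygonal paths from *fixed* segments and *pieces*. A piece of size $t>0$ is a segment whose vector has a specified representation $tRu$ or $tRv$, where $R$ or $-R$ is a permutation matrix.

Start with the single piece $[0,u]$, parametrized on $[0,1]$. In each round, keep the first and last $\eta$-fractions of every piece as fixed segments, and replace its middle part as follows.

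- For $tRu$, use $n$ repetitions of the piece $\tau tRv$ followed by the piece $\tau\theta tRR_2u$.
- For $tRv$, use $n$ repetitions of the fixed segment $\tau tRc$ followed by the piece $\tau\theta tRR_3u$.

By (4.1), the endpoints match. The $2n$ new segments share the parameter interval of the middle part equally.

**Lemma 4.1.** *For sufficiently large $n$, these paths converge uniformly to an injective path $\gamma$ from $0$ to $u$ whose image is $K$-balanced.*

*Proof.* Constants in this proof depend only on $\theta$. Replacing a piece of size $t$ moves each of its points by $O(t/n)$ and creates pieces of size at most $t/n$. Hence the paths converge uniformly. On a piece of size $t$, the limit differs from the straight parametrization by at most $C_1t/n$. The two agree on the first and last $\eta$-fractions.

Let $s<s'$. Consider the last piece whose parameter interval contains both numbers, and let $Z$ be the path that replaces it in the next round. All segment vectors of $Z$ lie in one pointed cone, $RC_u$ or $RC_v$. Thus
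$$d:=Z(s')-Z(s)\in A_{K_0}\setminus\{0\},$$
and the Euclidean length of $Z$ between $s$ and $s'$ is at most $C_2\|d\|$.

Suppose that $\gamma(s)\ne Z(s)$. Then $s$ belongs to the middle part of a piece of $Z$, say of size $t$, and $s'$ does not belong to that piece. The length of $Z$ between $s$ and $s'$ is therefore at least $\eta t$. It follows that
$$\|\gamma(s)-Z(s)\|\le\frac{C_1C_2}{\eta n}\|d\|.$$
The same bound holds at $s'$.

By Prop. 2.2(c), the unit vectors of $A_{K_0}$ form a compact subset of $\operatorname{int}A_K$. For large $n$, independently of $s$ and $s'$, the vector $\gamma(s')-\gamma(s)$ is therefore a nonzero element of $A_K$. $\square$

**Theorem 4.2.** *Let $m=3$.*

(a) *For $1\le K<3/2$, the constant $(2-K)/(3-2K)$ in Th. 3.4 is optimal, even for arcs. For $K=3/2$, no finite constant is valid.*

(b) *For every $K>3/2$ there is an arc $\Gamma$ with $\mathrm{PNd}(\Gamma,K)=\Gamma$ and $\dim_H\Gamma>1$.*

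*Proof.* By Prop. 2.2(b), the arc $\Gamma$ from Lem. 4.1 satisfies $\mathrm{PNd}(\Gamma,K)=\Gamma$.

(a) For $K=1$, a segment of direction $(1,-1,0)$ attains the constant. For $K>1$, let $L_u$ and $L_v$ be the lengths of the limit paths obtained from $[0,u]$ and $[0,v]$. Since $\operatorname{osc}u=\operatorname{osc}v=1$ and $\operatorname{osc}c=1-\theta$,
$$L_u=2\eta+(1-2\eta)(L_v+\theta L_u),\qquad L_v=2\eta+(1-2\eta)(1-\theta+\theta L_u).$$
With $\lambda:=(1-2\eta)^2$, this gives $L_u\ge\lambda(1-\theta+2\theta L_u)$. Here $\theta<1/2$, so the ratio of the length of $\Gamma$ to that of its chord is
$$L_u\ge\frac{\lambda(1-\theta)}{1-2\lambda\theta}.$$
Let $\eta\searrow0$ and $K_0\nearrow K$. The right side tends to $(2-K)/(3-2K)$ if $K<3/2$, and to infinity if $K=3/2$.

(b) Choose $K_0>3/2$, and then $\eta$ so small that $2\lambda\theta>1$. Consider the $n$ pieces of type $u$ created in the first round. Consider also the $n^2$ pieces of type $u$ created in the second round from pieces of type $v$.

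The parameter intervals of these pieces are pairwise disjoint. Since $\gamma$ is injective, the corresponding subarcs are pairwise disjoint as well. Each is a similar copy of $\Gamma$, and the similarity ratios $r_j<1$ satisfy
$$\sum_jr_j=n\tau\theta+n^2\tau^2\theta\ge2\lambda\theta>1.$$
The attractor of these similarities lies in $\Gamma$, and its images under them are pairwise disjoint. By the dimension formula for such self-similar sets [4], its Hausdorff dimension is the solution $s$ of $\sum_jr_j^s=1$. This solution is greater than one. $\square$

### 4.2 Role of the assumptions

The phenomenon in Th. 4.2(b) occurs for objectives of any finite smoothness, with only box constraints. This follows from the next result, which is proved in App. A.

**Proposition 4.3.** *Let $\Gamma\subseteq\mathbb R^m$ be nonempty, compact and $K$-balanced, and let $k\ge1$ be an integer. For $N=2m(k+1)$ there is some $f\in\mathcal C^k(\mathbb R^N,\mathbb R^m)$ such that $Y=f([0,1]^N)$ satisfies $\mathrm{Nd}(Y)=\mathrm{PNd}(Y,K)=\Gamma$.*

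**Example 4.4** ($m\ne3$). For $m=2$, the function $y_1-y_2$ is injective on every balanced set, and hence monotone along every arc in it. So the length of such an arc equals that of its chord. For $m\ge4$, the plane $\{(s,-s,t,-t,0,\dots,0)\}$ is $1$-balanced, and no length bound holds for any $K\ge1$. Together with Th. 3.4 and Th. 4.2, this determines the optimal ratio for all $m\ge2$ and $K\ge1$.

**Example 4.5** (Dimension above $m-2$). Let $m=3k$ and $5m/6<K+1<m$. Then $K':=(K+1)/k-1>3/2$. Take a $K'$-balanced arc $\Gamma$ from Th. 4.2(b). Divide the $m$ coordinates into three blocks of size $k$, and let $S$ consist of all vectors whose triple of block averages lies in $\Gamma$.

Let $d\in S-S$ and $t:=\max(-d)$. All block averages of $d$ are at least $-t$, and hence at most $K't$. Every entry of $d$ is therefore at most $kK't+(k-1)t=Kt$. So $S$ is $K$-balanced.

Since $S$ is linearly isomorphic to $\Gamma\times\mathbb R^{m-3}$, its Hausdorff dimension exceeds $m-2$. By Prop. 2.2(d), no $K$-balanced $\mathcal C^1$ manifold has such a dimension.

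## 5 Consequences for the weighted norm scalarization

Let $Y\subseteq(0,1]^3$ be nonempty and compact. For $p\ge1$ and a positive weight vector $w$, the weighted norm problem is
$$(\mathrm{WN}_p(w))\qquad\min\ \sum_{i=1}^3w_iy_i^p\quad\text{s.t.}\quad y\in Y.$$
We use the following case of [5, Th. 4.1]. If $\varepsilon\in(0,1)$ and $p>\log3/\log(1+\varepsilon/K)$, then for each $\bar y\in\mathrm{PNd}(Y,K)$ there is some $w$ such that all minimal points $y$ of $\mathrm{WN}_p(w)$ satisfy $\|y-\bar y\|_\infty<\varepsilon$.

Let $n(Y,K,\varepsilon)$ be the least number of weighted norm problems with the following property: however one minimal point is selected from each, every point of $\mathrm{PNd}(Y,K)$ has $\|\cdot\|_\infty$-distance less than $\varepsilon$ from a selected point. The parameters of these problems may depend on $Y$.

**Corollary 5.1.** *The following bounds hold for $\varepsilon\in(0,1)$.*

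(a) *If $1\le K<11/9$, then $n(Y,K,\varepsilon)\le C/\varepsilon$ with an absolute constant $C$.*

(b) *If $1\le K<3/2$ and $\mathrm{PNd}(Y,K)$ is an arc, then*
$$n(Y,K,\varepsilon)\le\left\lceil\frac{2(2-K)}{(3-2K)\,\varepsilon}\right\rceil.$$

(c) *For every $K>3/2$ there is some $s>1$ with the following property. For every finite $k$ there is a box-constrained $\mathcal C^k$ problem for which $\mathrm{Nd}(Y)=\mathrm{PNd}(Y,K)$ is an arc and $n(Y,K,\varepsilon)\ge c\,\varepsilon^{-s}$, where $c>0$ does not depend on $\varepsilon$.*

*Proof.* For (a) and (b), choose a subset of $\mathrm{PNd}(Y,K)$ that comes within $\varepsilon/2$ of each of its points. Then apply [5, Th. 4.1] with tolerance $\varepsilon/2$ to each chosen point. In (a), Th. 3.6 bounds the size of a maximal $\varepsilon/2$-separated subset. In (b), the arc has length at most $2(2-K)/(3-2K)$ by Th. 3.4 and (2.2). We divide it into subarcs of length at most $\varepsilon$ and choose their midpoints.

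For (c), apply Prop. 4.3 to the arc $\Gamma$ from Th. 4.2(b). A common scaling factor and a translation move the image set into $(0,1]^3$. If $1<s<\dim_H\Gamma$, then the arc has positive $s$-dimensional Hausdorff content. Every cover of it by balls of radius $\varepsilon$ therefore has at least $c\,\varepsilon^{-s}$ members. $\square$

The proof of (c) only counts output points. The lower bound thus holds for every scalarization that returns one point per subproblem, however its parameters are chosen.

## 6 Conclusion

For three objectives, the set $\mathrm{PNd}(Y,K)$ can have more than one point from $K=1$ on, and it can contain smooth surfaces from $K=2$ on. We have found a further transition at $K=3/2$. Below this value, all arcs in the set satisfy a length bound with optimal constant $(2-K)/(3-2K)$. Above it, arcs can have Hausdorff dimension greater than one, and the number of scalarizations needed to represent them can grow faster than $1/\varepsilon$.

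We have not determined the corresponding threshold for the total length of branching or disconnected sets. By Th. 3.6 and Th. 4.2, the infimum of those $K$ for which $\mathrm{PNd}(Y,K)\subseteq\mathbb R^3$ can have Hausdorff dimension greater than one lies in $[11/9,\,3/2]$. We conjecture that it equals $3/2$.

## A Proof of Prop. 4.3

After scaling and translating, we may assume $\Gamma\subseteq[0,1]^m$. Let $F\subseteq[0,1]$ be the middle-thirds Cantor set and put $q:=2(k+1)$. At each position, the ternary digits of a point of $F^q$ have $2^q$ possible combinations. Reading each combination as one digit in base $2^q$ defines a surjection $F^q\to[0,1]$.

Two points that first differ at position $j$ have distance at least $3^{-j}$, while their images have distance at most $2^{-q(j-1)}$. Since $2^q\ge3^{k+1}$, the product of $m$ such maps is a surjection $g:F^N\to[0,1]^m$ with
$$\|g(x)-g(x')\|_\infty\le C\|x-x'\|^{k+1}. \tag{A.1}$$
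The set $E:=g^{-1}(\Gamma)$ is compact.

By (A.1), $g|_E$ together with zero derivatives of orders $1,\dots,k$ satisfies the hypotheses of Whitney's extension theorem in the form of [9, Ch. VI, Th. 4]. That theorem yields a $\mathcal C^k$ extension to $\mathbb R^N$ that has these derivatives on $E$ and Lipschitz derivatives of order $k$. We call it $g$ again. By Taylor's formula, (A.1) holds for all $x\in\mathbb R^N$ and $x'\in E$, with a larger constant.

By [9, Ch. VI, Th. 2] there is a regularized distance $\Delta$. It is smooth off $E$, comparable to $\operatorname{dist}(\cdot,E)$, and its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,E)^{1-j})$. Hence $\Delta^{k+1}$, extended by zero on $E$, is of class $\mathcal C^k$. Put
$$f:=g+M\Delta^{k+1}\mathbf 1.$$
For large $M$, (A.1) gives $f(x)\ge g(x')$ componentwise whenever $x'$ is a point of $E$ nearest to $x$. Moreover, $f(E)=\Gamma$. Thus $\Gamma\subseteq f([0,1]^N)\subseteq\Gamma+[0,\infty)^m$, and Prop. 2.2(b) completes the proof. $\square$

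## References

[1] K. Engel, T. Mitsis, C. Pelekis, and C. Reiher, "Projection Inequalities for Antichains," *Israel Journal of Mathematics* 238 (2020), pp. 61–90, arXiv: 1812.06496.

[2] A. M. Geoffrion, "Proper Efficiency and the Theory of Vector Maximization," *Journal of Mathematical Analysis and Applications* 22 (1968), pp. 618–630.

[3] M. Gromov, *Partial Differential Relations*, Berlin: Springer, 1986.

[4] J. E. Hutchinson, "Fractals and Self Similarity," *Indiana University Mathematics Journal* 30 (1981), pp. 713–747.

[5] F. Neussel and O. Stein, *Attainability of Properly Efficient Points via Weighted Norm Scalarization*, Preprint, 2026.

[6] G. Rote, "Curves with Increasing Chords," *Mathematical Proceedings of the Cambridge Philosophical Society* 115 (1994), pp. 1–12.

[7] P. K. Shukla, J. Dutta, K. Deb, and P. Kesarwani, "On a Practical Notion of Geoffrion Proper Optimality in Multicriteria Optimization," *Optimization* 69 (2020), pp. 1513–1539.

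[8] L. Slavin and V. Vasyunin, "Sharp Results in the Integral-Form John–Nirenberg Inequality," *Transactions of the American Mathematical Society* 363 (2011), pp. 4135–4169.

[9] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press, 1970.

[10] D. M. Stolyarov and P. B. Zatitskiy, "Theory of Locally Concave Functions and Its Applications to Sharp Estimates of Integral Functionals," *Advances in Mathematics* 291 (2016), pp. 228–273.

[11] A. P. Wierzbicki, "On the Completeness and Constructiveness of Parametric Characterizations to Vector Optimization Problems," *Operations-Research-Spektrum* 8 (1986), pp. 73–87.
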